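\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cC}{\mathcal C}
\newcommand{\ug}{\underline g}
\newcommand{\og}{\overline g}
\newcommand{\un}{\mathbf 1}

\title{Existence of Optimal Contracts for Public Private Partnerships:\\ a Sharp Bound on the Exceptional Volatilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Public Private Partnership (PPP), a public entity pays a rent to a consortium whose effort it cannot see. We study the perpetual contract model of Hajjej, Hillairet, Mnif and Pontier: the rent is capped, it must cover the cost of effort at all times, and both parties discount at the same rate. Their verification theorem assumes that the unknown optimal effort has bounded variation. We determine how far this hypothesis can be dropped. For $C^1$ data with the usual concavity and Inada properties, we characterize the value by an obstacle problem, which corrects their boundary values. We then prove that an optimal contract depending only on the observed social welfare exists for every volatility outside a set of zero $\frac12$-dimensional Hausdorff measure. The exponent is sharp: for some data satisfying their standing assumptions, there is a set of volatilities of dimension $\frac12$ at each of which an interval of promised utilities admits no optimal contract. Under two convexity conditions and a positive marginal cost at zero effort, all satisfied by their numerical example, no volatility is exceptional.
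\end{abstract}

{\itshape Keywords:} Public Private Partnership, moral hazard, HJB equation, strong solution, Hausdorff dimension.

\section{Introduction}

A Public Private Partnership entrusts the maintenance of an infrastructure to a private consortium for several decades. The public sees the welfare produced by the project, but cannot separate the consortium's work from chance. The rent must therefore be a function of the observed welfare. This paper asks whether a best such function exists.

Following Sannikov \cite{San}, Hajjej, Hillairet, Mnif and Pontier \cite{HHMP} take the consortium's continuation value as the state variable and derive a Hamilton--Jacobi--Bellman (HJB) equation. Its maximizer $a^*$ enters the volatility of the state. To obtain a contract one needs a \emph{strong} solution of the state equation, since a weak solution may use randomness that the public does not observe. Their main result \cite[Theorem 3.6]{HHMP} gets one from Nakao's theorem \cite{Nakao} by assuming that $a^*$ has bounded variation. This assumption concerns the unknown solution, and is supported there by simulations.

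The verification theorem of Hajjej et al.\ \cite{HHM}, for a contract that can be stopped, is also conditional. Strulovici and Szydlowski \cite{SS} prove smoothness of the value in uniformly elliptic scalar problems, and obtain optimal controls under additional conditions. Possama\"i and Touzi \cite{PT} give a rigorous analysis of Sannikov's equation. Kr\v sek and Possama\"i \cite{KP} prove a general existence theorem, in a formulation that allows randomization. On a finite horizon, Bovo, De Angelis and Villeneuve \cite{BDV} construct a strong optimal contract for exponential utility and quadratic cost, and Qian and Qiao \cite{QQ} obtain Sobolev regularity for a class of non-quadratic costs. Huang and Touzi \cite{HT} describe optimal contracts for risk-neutral or exponential agents, and give an example of non-existence due to a non-concave utility of the principal. Finally, Barlow \cite{Barlow} showed that a uniformly elliptic scalar equation may have no strong solution, and Wang and Zhang \cite{WZ} build a control problem around such a coefficient.

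In this paper we keep the model of \cite{HHMP}, with its rent cap, its running participation constraint and its common discount rate. We drop the bounded variation hypothesis and two conditions on the data, one of which is uniform ellipticity. Under Assumption \ref{hyp}, Theorem \ref{main} identifies the value for every volatility. It also gives an optimal contract for all volatilities outside a set of zero Hausdorff measure $\mathcal H^{1/2}$. Theorem \ref{sharp} shows that the volatilities at which existence fails can form a set of dimension $\frac12$, even under the standing assumptions of \cite{HHMP}. We know of no earlier bound on the dimension of this set.

We work with the Legendre transform of the value, a device also used in \cite{PT}. The upper bound separates effort levels by differences of convex functions, as in Zaj\'i\v cek \cite{Zaj}. The exponent $\frac12$ is that of the Sard theorem for such functions (Pavlica \cite{Pav}). The example combines a nested construction in the spirit of Whitney \cite{Whitney} with Tsirelson's idea \cite{Tsi} of comparing two solutions driven by strongly correlated noises.

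Section \ref{sec2} sets up the model and Section \ref{sec3} proves the verification theorem. Section \ref{sec4} shows that it is sharp. Section \ref{sec5} gives conditions under which no volatility is exceptional, and describes the effort and the rent. Two technical lemmas are proved in the appendices.

\section{The Public Private Partnership model}\label{sec2}

Let $W$ be a Brownian motion and $\mathbb F=(\mathcal F_t)_{t\ge0}$ its augmented filtration. We fix a discount rate $\delta>0$, a volatility $\sigma>0$, a maintenance cost $k>0$ and a maximal rent $\bar r>k$. The letter $K$ denotes constants that may change from line to line.

\subsection{Effort and rent}

The consortium has utility $U$. An effort $a$ costs it $h(a)$ and adds $\varphi(a)$ to the drift of the social welfare.

\begin{assumption}\label{hyp}\mbox{}
\begin{itemize}
\item $U$ is continuous, increasing and strictly concave on $\R_+$, and $C^1$ on $(0,\infty)$, with $U(0)=0$ and $U'(0+)=\infty$.
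\item $\varphi,h\in C^1(\R_+)$ vanish at $0$, $\varphi$ is concave with $\varphi'>0$, and $h$ is convex with $h'\ge0$. The ratio $\zeta:=h'/\varphi'$ is strictly increasing.
\end{itemize}
\end{assumption}

Put $\psi=\zeta^2/2$. Assumption 2.2 of \cite{HHMP} is stronger: in particular, it asks that $h'(0)>0$ and that $h\circ\psi^{-1}$ be convex. We write
$$\bar u=U(\bar r-k),\qquad \bar a=h^{-1}(\bar u),\qquad x_{\max}=\bar u/\delta,\qquad \theta=\delta\sigma^2 .$$
The function $c=U^{-1}$ is strictly convex and $C^1$ on $[0,\bar u]$, with $c(0)=c'(0)=0$.

An \emph{effort} is an $\mathbb F$-progressive process $A$ with values in $[0,\bar a]$. It generates the social welfare
$$X^A_t=X_0+\int_0^t(\varphi(A_s)+k)\,ds+\sigma W_t .$$
A \emph{contract} is a progressively measurable functional $R:\R_+\times C(\R_+)\to[k,\bar r]$. The rent paid is $R_t(X^A)$, and we set $u_t=U(R_t(X^A)-k)$.

\subsection{The Stackelberg problem}

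The objectives of the consortium and of the public are
$$J^C(R,A)=\E\int_0^\infty e^{-\delta t}(u_t-h(A_t))\,dt,\qquad
J^P(R,A)=\E\int_0^\infty e^{-\delta t}(\varphi(A_t)-c(u_t))\,dt .$$
The pair $(R,A)$ is \emph{incentive compatible} if $A$ maximizes $J^C(R,\cdot)$ over all efforts. For $x\in[0,x_{\max}]$, let $\mathcal A^X(x)$ be the set of incentive compatible pairs with $J^C(R,A)=x$ that satisfy the participation constraint $h(A_t)\le u_t$ a.e. The value of the public is
\begin{equation}\label{value}
v(x)=\sup_{(R,A)\in\mathcal A^X(x)}J^P(R,A).
\end{equation}

\subsection{Incentive compatible contracts}

Let $H(z)=\max_{0\le a\le\bar a}(z\varphi(a)-h(a))$. The maximizer $\hat a(z)$ is unique. It equals $\zeta^{-1}(z)$ on $[\zeta(0),\zeta(\bar a)]$, is $0$ below this interval and is $\bar a$ above it. The next result is Sannikov's reduction \cite{San}. We include a proof because our efforts are adapted to $W$.

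\begin{proposition}\label{IC}
For each contract $R$ there are progressive functionals $\mathcal V$ and $\mathcal Z$, with $\mathcal V$ bounded, such that for every effort $A$ the processes $V=\mathcal V(X^A)$ and $Z=\mathcal Z(X^A)$ satisfy
\begin{equation}\label{bsde}
dV_t=(\delta V_t-u_t-H(Z_t))\,dt+Z_t\,(dX^A_t-k\,dt).
\end{equation}
This equation for $A=0$ determines them up to null sets. The pair $(R,A)$ is incentive compatible if and only if $A=\hat a(Z)$ a.e. In that case $V_t=\E[\int_t^\infty e^{-\delta(s-t)}(u_s-h(A_s))ds\,|\,\mathcal F_t]$, and
\begin{equation}\label{dyn}
dV_t=(\delta V_t-u_t+h(A_t))\,dt+\sigma Z_t\,dW_t,\qquad Z_t\ge\zeta(A_t)\ \text{ when }A_t>0 .
\end{equation}
\end{proposition}

\begin{proof}
For $A=0$, (\ref{bsde}) is an infinite horizon backward equation. Its generator is Lipschitz, decreases in $V$ at rate $\delta$, and is bounded at $V=Z=0$. Such an equation has a unique solution with $V$ bounded \cite[Lemma 3.1]{BH}, and we write it as a functional of $X^0$. By Girsanov's theorem, $X^A$ has on $[0,T]$ the law of $X^0$ under an equivalent probability. Hence (\ref{bsde}) holds for every $A$.

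The process $e^{-\delta t}V_t+\int_0^te^{-\delta s}(u_s-h(A_s))ds$ is bounded. It\^o's formula and localization give
$$J^C(R,A)=V_0-\E\int_0^\infty e^{-\delta t}\big(H(Z_t)-Z_t\varphi(A_t)+h(A_t)\big)dt .$$
The integrand is non-negative, so all the claims follow once we show that $\sup_AJ^C(R,A)=V_0$.

Fix $T$. Approximate $\alpha=\hat a(\mathcal Z)$ on $[0,T]$, in measure along $X^0$, by $[0,\bar a]$-valued non-anticipative functionals $\alpha^n$ that are piecewise constant in time. The equation $A^n=\alpha^n(X^{A^n})$ is solved step by step. The law of $X^{A^n}$ has the Girsanov density of the drift $\varphi(\alpha^n)$, which converges in $L^1$ to that of $\varphi(\alpha)$. Under the limiting law, (\ref{bsde}) shows that the payoff of $\alpha$ on $[0,T]$ is $V_0+O(e^{-\delta T})$. Let $n\to\infty$ and then $T\to\infty$.
\end{proof}

\section{Optimal controls and value function for the public}\label{sec3}

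Assumption \ref{hyp} is in force from now on. We first construct a candidate $w$ for the value. We then study the regularity of its maximizer, and finally verify optimality.

\subsection{A dual form of the HJB equation}

Let $\cC=\{(u,a):0\le a\le\bar a,\ h(a)\le u\le\bar u\}$. The HJB equation of \cite{HHMP} reads
\begin{equation}\label{hjb}
\max_{(u,a)\in\cC}\big[-\delta w+(\delta x-u+h(a))w'+\sigma^2\psi(a)w''+\varphi(a)-c(u)\big]=0 .
\end{equation}
The public can also retire the consortium with a constant rent and no effort, which yields $-c(\delta x)/\delta$. This option is an obstacle for (\ref{hjb}). Define
$$F(\lambda;u,a)=\varphi(a)-c(u)+\lambda(u-h(a)),$$
$$\ug(\lambda)=\max_{0\le u\le\bar u}F(\lambda;u,0),\qquad \og(\lambda)=\max_{\cC}F(\lambda;\cdot),$$
\begin{equation}\label{M}
M(\lambda,y)=\sup_{(u,a)\in\cC,\ a>0}\frac{(F(\lambda;u,a)-y)^+}{\psi(a)}\in[0,\infty].
\end{equation}
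Formally, the substitution $\lambda=-w'(x)$, $g(\lambda)=\delta(w(x)+\lambda x)$ turns (\ref{hjb}) into $g''=\theta/M(\lambda,g)$, with obstacle $\ug$. The point is that $M$, $\ug$ and $\og$ do not depend on $\theta$.

The derivative $\hat u=\ug'$ is continuous. It equals $0$ on $\R_-$, $(c')^{-1}$ on $[0,c'(\bar u)]$, and $\bar u$ afterwards. On $\cC$ we have
\begin{equation}\label{Fbound}
F(\lambda;u,a)\le\ug(\lambda)+\varphi(a)-\lambda^+h(a).
\end{equation}
Put $\bar\lambda=1/\zeta(0)\in(0,\infty]$. If $\bar\lambda<\infty$, then $\varphi\le\bar\lambda h$. So (\ref{Fbound}) gives $\og=\ug$ on $[\bar\lambda,\infty)$, and $\og-\ug\le(\bar\lambda-\lambda)h(\hat a(1/\lambda))=o(\bar\lambda-\lambda)$ as $\lambda\uparrow\bar\lambda$. For $\lambda<\bar\lambda$ we have $\og>\ug$, as one sees by taking $a$ small and $u=\max(h(a),\hat u(\lambda))$.

The function $M$ is non-increasing and right-continuous in $y$. It vanishes for $y\ge\og(\lambda)$ and is at least $(\og(\lambda)-y)/\psi(\bar a)$. By (\ref{Fbound}), only efforts with $\varphi(a)>\varepsilon$ matter on $\{y\ge\ug(\lambda)+\varepsilon\}$. So $M$ is bounded and Lipschitz on this set, and the supremum is attained there when it is positive.

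\begin{proposition}\label{obstacle}
For each $\theta>0$ there is a unique convex $g=g_\theta\in C^1(\R)$ such that:
\begin{itemize}
\item[(a)] $\ug\le g\le\og$, and $g-\ug\to0$ at $\pm\infty$;
\item[(b)] on $(-\infty,\bar\lambda)$, $g<\og$, $g'$ is locally Lipschitz and $g''\le\theta/M(\lambda,g)$ a.e.;
\item[(c)] $g''=\theta/M(\lambda,g)$ on the open set $O_\theta=\{g>\ug\}$.
\end{itemize}
Moreover $g_\theta$ is non-increasing in $\theta$.
\end{proposition}

\begin{proof}
(i) {\it A variational problem.} Let $\Psi(\lambda,f)=\int_0^f dy/M(\lambda,\ug(\lambda)+y)$. We minimize
$$\int_\R\big(\tfrac12f'^2+\theta\Psi(\lambda,f)\big)d\lambda-\int_\R f\,d\hat u$$
over locally absolutely continuous $f$ with $0\le f\le\og-\ug$. These functions are bounded by $\varphi(\bar a)$, the measure $d\hat u$ has compact support, and $f=0$ has zero energy. A minimizer therefore exists, by Ascoli's theorem, weak lower semicontinuity and Fatou's lemma. Put $g=\ug+f$. An integration by parts shows that $g$ minimizes $\int(\frac12g'^2+\theta\Psi(\lambda,g-\ug))$ under admissible changes with compact support.

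If $g$ were not convex, it would lie strictly above a chord on some interval. The chord lies above $\ug$ and has smaller energy. So $g$ is convex.

(ii) {\it The equation.} Upward variations give $g''\le\theta/M(\lambda,g)$, as measures, on $\{g<\og\}$. Downward variations give equality on $\{\ug<g<\og\}$. For $\lambda<\bar\lambda$, the function $M(\lambda,\cdot)$ is Lipschitz near its zero $\og(\lambda)$, so $\Psi(\lambda,\og-\ug)=\infty$. Hence $g<\og$ a.e.\ on $(-\infty,\bar\lambda)$.

Suppose that $g(\lambda_1)=\og(\lambda_1)$ for some $\lambda_1<\bar\lambda$. Near $\lambda_1$ we then have $g>\ug$ and $M(\lambda,g(\lambda))\le K|\lambda-\lambda_1|$. So $g''$ has infinite mass there, which is impossible. This proves (b) and (c). The estimate on $\og-\ug$ shows that $g$ is differentiable at $\bar\lambda$, and so $g\in C^1(\R)$.

Since $g$ is convex and $f$ is bounded, $g'$ increases from $0$ to $\bar u$. Thus $f$ is monotone near $\pm\infty$. If one of its limits were positive, $M(\lambda,g)$ would be bounded on a half-line of $O_\theta$, and $g'$ would be unbounded by (c). This proves (a).

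(iii) {\it Comparison.} Let $g$ and $\tilde g$ satisfy (a)--(c) with parameters $\theta\le\tilde\theta$. Where $\tilde g>g$ we have $\tilde g''=\tilde\theta/M(\lambda,\tilde g)\ge\theta/M(\lambda,g)\ge g''$. So $(\tilde g-g)^+$ is convex and tends to $0$ at $\pm\infty$. It is therefore zero, which gives uniqueness and monotonicity.
\end{proof}

We set $m(\lambda)=M(\lambda,g_\theta(\lambda))$ and
\begin{equation}\label{w}
w(x)=\inf_{\lambda\in\R}\big(g_\theta(\lambda)/\delta-\lambda x\big),\quad x\in[0,x_{\max}],\qquad \cO=g_\theta'(O_\theta)/\delta .
\end{equation}

\begin{lemma}\label{lemw}
The function $w$ is continuous and concave on $[0,x_{\max}]$, and $C^1$ in the interior. There $\Lambda:=-w'$ satisfies
\begin{equation}\label{Lambda}
g'(\Lambda(x))=\delta x,\qquad g(\Lambda)=\delta(w+x\Lambda),\qquad \sigma^2d\Lambda\ge m(\Lambda)\,dx .
\end{equation}
On the open set $\cO\subset(0,x_{\max})$, $w$ is $C^2$, $\sigma^2\Lambda'=m(\Lambda)$, and (\ref{hjb}) holds. Outside $\cO$, $w(x)=-c(\delta x)/\delta$.
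\end{lemma}

\begin{proof}
By (c), an interval on which $g'$ is constant is disjoint from $O_\theta$. There $g'=\hat u$, so the constant is $0$ or $\bar u$. Hence $g'$ has a continuous inverse on $(0,\bar u)$. This gives the regularity of $w$ and the two identities in (\ref{Lambda}). Continuity at the endpoints holds because $w$ is concave and upper semicontinuous.

By (b), and since $m=0$ on $[\bar\lambda,\infty)$, we have $m\,dg'\le\theta\,d\lambda$, with the convention $0\cdot\infty=0$. Equality holds on $O_\theta$. The change of variable $\delta x=g'(\lambda)$ gives the statements on $d\Lambda$. On $\cO$ the bracket in (\ref{hjb}) equals $F(\Lambda;u,a)-g(\Lambda)-\psi(a)m(\Lambda)$, whose maximum is $0$.

At an interior point $x\notin\cO$, the functions $g$ and $\ug$ are tangent at $\Lambda(x)$, so $\delta w(x)=-c(\delta x)$. At the endpoints this follows from (a).
\end{proof}

\subsection{Regularity of the optimal effort}

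A \emph{maximizer} at $\lambda\in O_\theta$ is a pair $(u,a)$ attaining $M(\lambda,g_\theta(\lambda))$. It satisfies $a>0$ and $u=\max(h(a),\hat u(\lambda))$. We first show that the graph of $g_\theta$ moves at a positive speed with $\theta$.

\begin{lemma}\label{transv}
Let $0<\theta_1<\theta_2$ and let $I\subset O_{\theta_2}$ be a compact interval. There are $K,c_0,\underline a>0$ such that, on $I$ and for $\theta_1\le\theta\le\theta'\le\theta_2$,
\begin{equation}\label{speed}
|g_\theta''|\le K,\qquad g_\theta-g_{\theta'}\ge c_0(\theta'-\theta),
\end{equation}
and every maximizer has $a\ge\underline a$.
\end{lemma}

\begin{proof}
Take a compact interval $I'\subset O_{\theta_2}$ with $I$ in its interior. The compact set $\{\lambda\in I',\ g_{\theta_2}\le y\le g_{\theta_1}\}$ lies in $\{\ug<y<\og\}$. On it, $1/M$ is Lipschitz and bounded between positive constants, and maximizing efforts are bounded away from $0$. By (c), $d=g_\theta-g_{\theta'}\ge0$ satisfies $d''\le Kd-c_1(\theta'-\theta)$ for some $c_1>0$. Let $b$ solve $b''=Kb-c_1$ and vanish at the ends of $I'$. It is positive inside $I'$, and the maximum principle gives $d\ge(\theta'-\theta)b$.
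\end{proof}

The \emph{quadratic variation} of a function $s$ on a subset of $\R$ is the supremum of $\sum_j|s(\lambda_{j+1})-s(\lambda_j)|^2$ over finite increasing sequences in that subset.

\begin{proposition}\label{regular}
There is a set $E\subset(0,\infty)$, depending only on $U,\varphi,h$ and $\bar r-k$, with $\mathcal H^{1/2}(E)=0$ and the following property. For $\theta\notin E$, the maximizer is unique at almost every $\lambda\in O_\theta$. Moreover, there is a Borel choice of maximizers for which $\zeta(a)$ has finite quadratic variation on each compact interval of $O_\theta$.
\end{proposition}

\begin{proof}
(i) {\it Localization.} For each compact interval $I$ with rational ends, put $\sup\{\theta:I\subset O_\theta\}$ into $E$. Any other $\theta$ with $I\subset O_\theta$ belongs to an interval $T=[\theta_1,\theta_2]$ with positive rational ends and $I\subset O_{\theta_2}$. There are countably many pairs $(I,T)$, so we fix one and use Lemma \ref{transv}.

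Let $M_*$ be defined as in (\ref{M}) with the restriction $a\ge\underline a$. It is convex and Lipschitz on $\R^2$. If $(u,a)$ is a maximizer at $\lambda$, then $s=1/\psi(a)$ lies in $(0,\bar s]$, where $\bar s=1/\psi(\underline a)$, and
\begin{equation}\label{subgrad}
y\mapsto M_*(\lambda,y)+sy\quad\text{is minimal at }y=g_\theta(\lambda).
\end{equation}

(ii) {\it Uniqueness.} Let $s^-_\theta(\lambda)\le s^+_\theta(\lambda)$ be the extreme values of $s$ among maximizers. They are semicontinuous in $\lambda$. By (\ref{speed}) and (\ref{subgrad}), $s_\theta^+\le s^-_{\theta'}$ for $\theta<\theta'$. The open intervals $(\int_Is_\theta^-,\int_Is_\theta^+)$ are thus pairwise disjoint. We put into $E$ the countably many $\theta$ for which this interval is not empty.

(iii) {\it Separating curves.} Let $Y$ be a compact interval containing $g_\theta(I)$ for all $\theta\in T$, and set
$$\Gamma(\lambda,r)=\min_{y\in Y}\big(M_*(\lambda,y)+ry\big).$$
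This function is concave in $r$. In $\lambda$ it is convex and Lipschitz, uniformly in $r$. For $n\ge1$ and $0\le i<2^n$, let $r_{n,i}=i2^{-n}\bar s$ and
$$\gamma_{n,i}=\frac{\Gamma(\cdot,r_{n,i+1})-\Gamma(\cdot,r_{n,i})}{2^{-n}\bar s}.$$
It is a difference of convex functions, and the measure $|\gamma_{n,i}''|$ has mass at most $K2^n$. By (\ref{subgrad}), $g_\theta(\lambda)$ is a supergradient of $\Gamma(\lambda,\cdot)$ at $s$. Therefore
\begin{equation}\label{sep}
s\le r_{n,i}\ \Rightarrow\ g_\theta(\lambda)\ge\gamma_{n,i}(\lambda),\qquad
s\ge r_{n,i+1}\ \Rightarrow\ g_\theta(\lambda)\le\gamma_{n,i}(\lambda).
\end{equation}
By (\ref{speed}), only countably many $\theta$ satisfy $g_\theta(\lambda)=\gamma_{n,i}(\lambda)$ for some $n,i$ and some rational $\lambda\in I$. We put them into $E$.

(iv) {\it Counting crossings.} Let $N_{n,i}(\theta)$ be the total variation of $\un_{\{g_\theta>\gamma_{n,i}\}}$ on $I\cap\mathbb Q$. Consider the Borel function
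$$S(\theta)=\sum_{n\ge1}4^{-n}\sum_{i<2^n}N_{n,i}(\theta).$$
Suppose that $\mathcal H^{1/2}(\{S=\infty\})>0$. By Frostman's lemma \cite[Theorem 8.8]{Mattila}, this set carries a probability $\mu$ with $\mu(J)\le K|J|^{1/2}$ for all intervals $J$. Lemma \ref{crossing} gives $\int N_{n,i}\,d\mu\le K2^{n/2}$. Hence $\int S\,d\mu\le K\sum_n2^{-n/2}<\infty$, a contradiction. We put $\{S=\infty\}$ into $E$.

Now let $\theta\notin E$ and choose a maximizer at each rational point of $O_\theta$. Consider two rational points of $I$ at which the values of $s$ differ by an amount in $[2^{1-n}\bar s,2^{2-n}\bar s)$. These values enclose some $[r_{n,i},r_{n,i+1}]$. By (\ref{sep}), $\un_{\{g_\theta>\gamma_{n,i}\}}$ differs at the two points. So the quadratic variation of $s$ on $I\cap\mathbb Q$ is at most $16\bar s^2S(\theta)$.

In particular the chosen maximizers have right limits along the rationals at every point of $O_\theta$. These limits are maximizers, by continuity. They form a right-continuous choice for which $s$ has locally finite quadratic variation. The same holds for $\zeta(a)=\sqrt{2/s}$, because $s\ge1/\psi(\bar a)$.
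\end{proof}

\subsection{Verification theorem}

A Borel map $(u,a):\cO\to\cC$ is a \emph{regular feedback} if, on each compact interval of $\cO$, $\zeta\circ a$ is bounded away from $0$ and has finite quadratic variation. We extend it by $(u(x),a(x))=(\delta x,0)$ outside $\cO$. The associated state equation is
\begin{equation}\label{sde}
dV_t=\un_{\{t<\tau\}}\Big[\big(\delta V_t-u(V_t)+h(a(V_t))\big)dt+\sigma\zeta(a(V_t))\,dW_t\Big],\qquad V_0=x,
\end{equation}
where $\tau=\inf\{t:V_t\notin\cO\}\le\infty$. For $\theta\notin E$, composing the maximizers of Proposition \ref{regular} with the increasing map $\Lambda$ gives a regular feedback $(u^*,a^*)$. We write $r^*=k+c(u^*)$.

\begin{theorem}\label{main}
Suppose Assumption \ref{hyp}, and let $E$ be the $\mathcal H^{1/2}$-null set of Proposition \ref{regular}.
\begin{itemize}
\item[(i)] For all $\delta,\sigma>0$, the value $v$ equals the function $w$ of (\ref{w}) on $[0,x_{\max}]$. In particular it is non-increasing in $\sigma$.
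\item[(ii)] Let $\delta\sigma^2\notin E$ and $x\in[0,x_{\max}]$. Equation (\ref{sde}) for $(u^*,a^*)$ has a unique strong solution $V$. The effort $A^*=a^*(V)$ and the rent $r^*(V)$ come from an optimal pair $(R^*,A^*)\in\mathcal A^X(x)$. Every optimal pair has the same effort and rent a.e.\ on $[0,\tau)$.
\end{itemize}
\end{theorem}

For fixed $\delta$, the map $\sigma\mapsto\delta\sigma^2$ is locally bi-Lipschitz. So the volatilities excluded in (ii) also form an $\mathcal H^{1/2}$-null set.

\begin{proof}
\underline{Step 1: $v\le w$.} Let $(R,A)\in\mathcal A^X(x)$, with $V$ and $Z$ as in Proposition \ref{IC}. Since $0\le u_t-h(A_t)\le\bar u$, the process $V$ stays in $[0,x_{\max}]$. Let $T_0$ be its hitting time of the endpoints.

If $V_{T_0}=0$, then $u=h(A)$ and $V=0$ afterwards. This forces $Z=0$, hence $A=0$ and $u=0$. If $V_{T_0}=x_{\max}$, then $u=\bar u$ and $A=0$ afterwards. In both cases the bounded continuous process
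$$G_t=e^{-\delta t}w(V_t)+\int_0^te^{-\delta s}(\varphi(A_s)-c(u_s))\,ds$$
is constant after $T_0$.

Before $T_0$ we apply the It\^o--Tanaka formula to the concave function $w$. By (\ref{dyn}), (\ref{Lambda}) and the occupation formula, the finite variation part of $dG_t$ is at most $e^{-\delta t}\Xi_t\,dt$, where
$$\Xi_t=F(\Lambda(V_t);u_t,A_t)-g(\Lambda(V_t))-\tfrac12Z_t^2\,m(\Lambda(V_t)).$$
Equality holds while $V_t\in\cO$. If $A_t=0$, then $\Xi_t\le0$ because $\ug\le g$. If $A_t>0$, then $\Xi_t\le0$ because $Z_t^2/2\ge\psi(A_t)$. Localization gives
\begin{equation}\label{ineq}
J^P(R,A)\le w(x)+\E\int_0^{T_0}e^{-\delta t}\Xi_t\,dt\le w(x).
\end{equation}

\underline{Step 2: $v\ge w$.} By Proposition \ref{feedback} below, each regular feedback defines a pair in $\mathcal A^X(x)$. For this pair, $G$ is constant after $\tau$, by Lemma \ref{lemw}. Hence
\begin{equation}\label{eq}
J^P(R,A)=w(x)+\E\int_0^\tau e^{-\delta t}\Xi_t\,dt ,
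\end{equation}
and $\Xi_t$ is the bracket in (\ref{hjb}) evaluated at the feedback.

Let $\varepsilon>0$. A maximizer at a point of $\cO$ makes this bracket at least $-\varepsilon$ in a neighborhood. We can therefore keep it above $-\varepsilon$ with a feedback that is constant, with $a>0$, on each interval of a locally finite partition of $\cO$. Such a feedback is regular, so $v\ge w-\varepsilon/\delta$. This proves (i).

\underline{Step 3: existence and uniqueness.} For the feedback $(u^*,a^*)$ we have $\Xi=0$ before $\tau$, so (\ref{eq}) shows that it is optimal. Conversely, for any $\theta$ and any optimal pair, (\ref{ineq}) forces $\Xi=0$ a.e.\ before $T_0$. Since $g>\ug$ and $m>0$ on $O_\theta$, this means that a.e.\ on $\{V_t\in\cO\}$,
\begin{equation}\label{necessary}
(u_t,A_t)\text{ is a maximizer at }\Lambda(V_t),\qquad Z_t=\zeta(A_t)>0 .
\end{equation}
By the occupation formula, $V$ spends no time in Lebesgue-null subsets of $\cO$. If $\theta\notin E$, it follows that $(u_t,A_t)=(u^*,a^*)(V_t)$ a.e.\ before $\tau$. So $V_{\cdot\wedge\tau}$ solves (\ref{sde}), and pathwise uniqueness concludes.
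\end{proof}

\begin{remark}
In \cite{HHMP}, equation (\ref{hjb}) is posed on the whole interval $(0,\bar x)$, where $\bar x=\delta^{-1}U\circ(U')^{-1}(\zeta(0))$, with $v(0)>0$ and $v(\bar x)=0$. These boundary values do not hold for problem (\ref{value}). Theorem \ref{main} gives $v(0)=0$ and, if $\bar x\le x_{\max}$, $v(\bar x)=-c(\delta\bar x)/\delta<0$. The positive value at $0$ comes in \cite[Lemma 3.5]{HHMP} from a constant rent paired with a positive effort, but the best response to a constant rent is zero. The bound $v\ge0$ of \cite[Lemma 3.1]{HHMP} uses the rent $k$, which delivers only $x=0$.
\end{remark}

\subsection{From feedback controls to contracts}

\begin{proposition}\label{feedback}
For each regular feedback and each $x\in[0,x_{\max}]$, equation (\ref{sde}) has a pathwise unique strong solution $V$. Put $A=a(V)$. There is a contract $R$ with $R_t(X^A)=k+c(u(V_t))$ such that $(R,A)\in\mathcal A^X(x)$, and $V$ is its continuation value.
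\end{proposition}

\begin{proof}
We use Le Gall's extension of Nakao's theorem \cite{LeGall}, \cite[Theorem IX.3.5]{RY}. It gives pathwise uniqueness for a scalar equation with bounded Borel coefficients whose volatility $\varsigma$ is bounded below by a positive constant and satisfies $(\varsigma(x)-\varsigma(y))^2\le|q(x)-q(y)|$, with $q$ bounded and increasing. Weak solutions exist by time change and Girsanov's theorem, so there is a strong solution by the Yamada--Watanabe theorem.

On a compact interval of $\cO$ we take for $q$ the running quadratic variation of the volatility, and extend the coefficients by constants. Exhausting the component of $x$ gives a unique strong solution on $[0,\tau)$. The coefficients are bounded, so it has a limit at $\tau$ when $\tau<\infty$. This solves (\ref{sde}).

Put $z=\zeta\circ a$. The same argument applies to
\begin{equation}\label{sdeX}
dV_t=\un_{\{t<\tau\}}\Big[\big(\delta V_t-u(V_t)-H(z(V_t))\big)dt+z(V_t)(dX_t-k\,dt)\Big],\qquad V_0=x,
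\end{equation}
with $X=X^0$. Write its solution as $\mathcal V(X^0)$, and set $R=k+c(u(\mathcal V))$ and $\mathcal Z=z(\mathcal V)\un_{\cO}(\mathcal V)$. Then (\ref{bsde}) holds, including after $\tau$, where $u=\delta V$ and $Z=0$.

Since $H(z)=z\varphi(a)-h(a)$, the solution $V$ of (\ref{sde}) solves (\ref{sdeX}) with $X=X^A$. Girsanov's theorem and pathwise uniqueness give $V=\mathcal V(X^A)$. Hence $A=\hat a(\mathcal Z(X^A))$, and Proposition \ref{IC} applies.
\end{proof}

\section{Sharpness of the exponent}\label{sec4}

\begin{theorem}\label{sharp}
There are data $U,\varphi,h,\bar r$ satisfying Assumption \ref{hyp} and \cite[Assumption 2.2]{HHMP}, and a compact set $E_0\subset(0,\infty)$ of Hausdorff dimension $\frac12$, with the following property. Whenever $\delta\sigma^2\in E_0$, there is a non-empty open interval of values $x$ for which the supremum (\ref{value}) is not attained.
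\end{theorem}

We choose $\varphi$ and $h$ so that the maximizer jumps when $f_\theta:=g_\theta-\ug$ crosses a curve $\gamma$. We then choose $U$ so that, for each $\theta\in E_0$, these crossings accumulate on a Cantor set.

\begin{proof}
\underline{Step 1: the functions $\varphi$ and $h$.} Let
$$\varphi(a)=a+\ln(1+a),\qquad \zeta=\min\Big(1+\varphi,\ \frac{7+\varphi}2\Big),\qquad h(a)=\int_0^a\zeta\varphi' .$$
Since $\zeta'\ge\varphi'/2$ and $\zeta\le1+2a$, we have $(1+a)^2h''\ge(2+a)^2/2-(1+2a)>0$ a.e. Also $h'(0)=2$, $h'(\infty)=\infty$ and $\bar\lambda=1$. In terms of $z=\zeta(a)$,
$$(\varphi,h)=\Big(z-1,\ \frac{z^2-1}2\Big)\ \text{ for }1\le z\le6,\qquad
(\varphi,h)=\Big(2z-7,\ z^2-\frac{37}2\Big)\ \text{ for }z\ge6 .$$
So $h$ is a convex function of $\psi=z^2/2$, and $\varphi,h$ meet the conditions of \cite{HHMP}. Moreover $\varphi\le\psi/2$. By (\ref{Fbound}), $M\le\frac12$ on $\{y\ge\ug\}$, whatever $U$ is.

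Let $\beta>0$ be small and $(\lambda,f)\in[0,4\beta]\times[0,2]$. Put $b_1=1-\lambda/2$ and $b_2=7-37\lambda/2$. On the $i$-th of the two ranges of $z$ above, $(\varphi-\lambda h-f)/\psi$ equals $2(iz-b_i-f)/z^2-i\lambda$. Its unique maximum point and its maximum on that range are
$$z_i=\frac{2(b_i+f)}i,\qquad M_i=\frac{i^2}{2(b_i+f)}-i\lambda>0 .$$
Put $M^\circ=\max(M_1,M_2)$. We have $z_1\le6<z_2\le9$, so $h\le63$ at both points. If $\hat u(\lambda)\ge63$, then (\ref{Fbound}) is an equality for these efforts with $u=\hat u(\lambda)$. In that case
\begin{equation}\label{M0}
M(\lambda,\ug(\lambda)+f)=M^\circ(\lambda,f),
\end{equation}
and the supremum is attained only at those $z_i$ for which $M_i=M^\circ$.

At $(\lambda,f)=(0,1)$ we have $z_1=4$, $z_2=8$ and $M_1=M_2=\frac14$. Also $\partial_f(M_2-M_1)=2/z_1^2-2/z_2^2>0$. So there is a smooth function $\gamma$ with $\gamma(0)=1$ such that $M_2-M_1$ has the sign of $f-\gamma(\lambda)$. We fix $\beta$ so small that $|\gamma-1|+\beta^2<\frac1{20}$ on $[0,4\beta]$, and
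\begin{equation}\label{bands}
M^\circ z_1<\tfrac32<M^\circ z_2\qquad\text{when }|f-1|\le\tfrac1{10}.
\end{equation}

\underline{Step 2: a family of utilities.} Let $I=[2\beta,3\beta]$. Choose a smooth function $f_0:\R\to[0,\frac32]$ that is positive exactly on $(\beta,4\beta)$ and equals $\gamma$ on $I$. Let $\mathcal K$ be the set of $\eta\in C^{1,1}(\R)$ supported in $I$ with $|\eta''|\le1$. It is convex and compact for the uniform norm, and its elements satisfy $|\eta|\le\beta^2$.

Fix $\theta_0\ge2$ with $2\theta_0>1+\|f_0''\|_\infty$ and $2\theta_0\beta\ge63$. For $\eta\in\mathcal K$, define $\ug\in C^{1,1}(\R)$ by $\ug=0$ on $\R_-$ and
$$\ug''=\begin{cases}2\theta_0&\text{on }(0,\beta),\\
\theta_0/M^\circ(\lambda,f_0+\eta)-(f_0+\eta)''&\text{on }(\beta,4\beta),\\
0&\text{on }(4\beta,\infty).\end{cases}$$
On $(0,4\beta)$, $\ug''$ lies between two positive constants. Put $\hat u=\ug'$, $\bar u=\hat u(4\beta)$, $c(u)=\int_0^u\hat u^{-1}$ and $\bar r=k+c(\bar u)$. Extend $U=c^{-1}$ to a strictly concave increasing $C^1$ function with $U'(\infty)=0$. These data satisfy both sets of assumptions, and their obstacle is $\ug$. Since $\hat u(\beta)\ge63$, (\ref{M0}) holds on $[\beta,4\beta]$. Together with $M\le\frac12$, this shows that $\ug+f_0+\eta$ satisfies (a)--(c) with $\theta=\theta_0$. Hence
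\begin{equation}\label{base}
f_{\theta_0}=f_0+\eta .
\end{equation}

\underline{Step 3: stability.} Let $g$ and $\tilde g$ correspond to $(\eta,\theta)$ and $(\tilde\eta,\tilde\theta)$, with $\theta,\tilde\theta\ge1$. Put
$$\Delta=|\theta-\tilde\theta|+\sup_{\lambda\le1}|\ug-\tilde\ug|+\sup_{\lambda\le1,\ y\ge0}|M-\tilde M| .$$
Fix $K_1$ with $K_1\ge2\psi(\bar a)\ge1$ for all $\eta$. Where $\lambda<1$ and $g-\tilde g>K_1\Delta$, we have $g>\ug$ and
$$\tilde M(\lambda,\tilde g)\ge M(\lambda,g)+\frac{g-\tilde g}{\psi(\bar a)}-\Delta\ge M(\lambda,g)+\Delta\ge\frac{\tilde\theta}\theta M(\lambda,g).$$
So $g''\ge\tilde g''$ there. Thus $(g-\tilde g-K_1\Delta)^+$ is convex on $(-\infty,1]$ and vanishes at both ends. By symmetry, $|g-\tilde g|\le K_1\Delta$ on $(-\infty,1]$.

If $\tilde\eta\to\eta$ in $\mathcal K$, the convergence holds in $C^1$. Then $\hat u$, $\bar u$ and $c$ converge, and $\Delta\to0$ for $\tilde\theta=\theta$. So $g_\theta|_I$ depends continuously on $\eta$.

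Now fix $\eta$, and let $\theta,\theta'$ be within a small $\varepsilon$ of $\theta_0$. By (\ref{base}) and the bound just proved, $|f_\theta-1|\le\frac1{10}$ on $I$. There $g_\theta''=\theta/M^\circ(\lambda,f_\theta)$, and we obtain
\begin{equation}\label{C2}
\|g_\theta-g_{\theta'}\|_{C^2(I)}\le K|\theta-\theta'|,
\end{equation}
with $K$ independent of $\eta$ and $\varepsilon$.

\underline{Step 4: choice of $\eta$.} Let $\ell_n=\beta2^{1-n}/(24n(n+1))$, so that $\ell_{n+1}\le\ell_n/2$ and $\ell_{n+1}/\ell_n\to\frac12$. We index intervals by words $\omega$ in the signs $\pm$, starting from $I_\emptyset=I$. If $\omega$ has $n-1$ letters, $I_\omega$ has length $24(n+1)\ell_n$. With $\xi$ its midpoint, set
$$J_{\omega\pm}=\xi\pm\ell_n[1,9],\qquad I_{\omega\pm}=\xi\pm\ell_n[11,11+12n].$$
We call these four intervals the \emph{children} of $I_\omega$, of generation $n$. Their $\ell_n$-neighborhoods tile $I_\omega$.

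Attach a parameter to each interval. Start from $\theta(I)=\theta_0$, and set
$$\theta(J_{\omega\pm})=\theta(I_\omega)\pm2\varepsilon\ell_n^2,\qquad
\theta(I_{\omega\pm})=\theta(I_\omega)\pm\varepsilon\ell_n^2\,\un_{\{n\text{ is not a square}\}} .$$
For a child $J$ of generation $n$, let $J'$ be its parent. Let $\chi_J$ be a smooth cutoff, equal to $1$ on $J$ and supported in its $\ell_n$-neighborhood, with $|\chi_J^{(j)}|\le K\ell_n^{-j}$ for $j\le2$. Using the solutions $g_\theta$ associated with $\eta$, define
$$\mathcal T\eta=\sum_J\chi_J\,\big(g_{\theta(J')}-g_{\theta(J)}\big).$$

By (\ref{C2}), the difference multiplying $\chi_J$ has $C^2$ norm at most $K\varepsilon\ell_n^2$. At each point, at most one cutoff per generation is non-zero, and at most one cutoff in all has a non-zero first or second derivative. So the partial sums have second derivatives bounded by $K\varepsilon$, and the series converges uniformly in $\lambda$ and $\eta$. For small $\varepsilon$, $\mathcal T$ is therefore a continuous map from $\mathcal K$ to itself.

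By Schauder's theorem $\mathcal T$ has a fixed point $\eta$, and this fixes the data. On $J=J_{\omega\pm}$ the sum telescopes to $\eta=g_{\theta_0}-g_{\theta(J)}$. With (\ref{base}) this gives
\begin{equation}\label{touch}
f_{\theta(J)}=\gamma\quad\text{on }J=J_{\omega\pm}.
\end{equation}

\underline{Step 5: the set $E_0$.} Let $E_0$ be the set of numbers $\theta_0+\varepsilon\sum\pm\ell_n^2$, where $n$ runs over the non-squares and the signs are arbitrary. If two sign sequences first differ at place $n$, the two numbers differ by at least $\frac43\varepsilon\ell_n^2$. With independent fair signs, an interval of length $\varepsilon\ell_n^2=4^{-n+o(n)}$ thus has probability at most $2^{-n+\sqrt n}$. The mass distribution principle gives $\dim E_0\ge\frac12$. Since $E_0$ is covered by $2^n$ intervals of length at most $K4^{-n}$, we get $\dim E_0=\frac12$.

Fix $\theta\in E_0$, and keep the words that agree with its signs at the non-square places. Fair signs at the square places define a non-atomic probability $\nu$ on the interior of $I$. It gives mass $\nu_n=2^{-\lfloor\sqrt{n-1}\rfloor}$ to $I_\omega$ for each kept word $\omega$ with $n-1$ letters. For such a word, $|\theta-\theta(I_\omega)|\le\frac43\varepsilon\ell_n^2$, so $\theta(J_{\omega-})<\theta<\theta(J_{\omega+})$. By (\ref{touch}) and Lemma \ref{transv},
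$$J_{\omega-}\subset G_1:=I\cap\{f_\theta<\gamma\},\qquad J_{\omega+}\subset G_2:=I\cap\{f_\theta>\gamma\}.$$

\underline{Step 6: non-existence.} Let $\delta\sigma^2=\theta$, and let $x$ be such that $\Lambda(x)$ is interior to $I$. Suppose that an optimal pair exists. Then (\ref{necessary}) holds. We follow $Y=\Lambda(V)$ until it reaches an end of $I$.

The function $m$ is Lipschitz on $I$. Where it is differentiable, every maximizer satisfies $m'(\lambda)=(u-h(a)-g'(\lambda))/\psi(a)$. Moreover $\Lambda'=m(\Lambda)/\sigma^2$ is Lipschitz, and $V$ spends no time in null sets. By It\^o's formula, the drift of $Y$ is
$$\Lambda'(V_t)\big[\delta V_t-u_t+h(A_t)+\psi(A_t)m'(Y_t)\big]=0 .$$
This is the martingale property of the marginal value noted in \cite{San}. Thus $dY_t=\varsigma_t\,dW_t$, with $\varsigma_t=m(Y_t)\zeta(A_t)/\sigma$.

Let $s_i(\lambda)=(M^\circ z_i)(\lambda,f_\theta(\lambda))/\sigma$. These functions are positive and Lipschitz on $I$, and $\max s_1<\min s_2$ by (\ref{bands}). By Step 1, $\varsigma_t\in\{s_1(Y_t),s_2(Y_t)\}$, and $\varsigma_t=s_i(Y_t)$ when $Y_t\in G_i$. Since $\sum n\nu_n<\infty$, Lemma \ref{noise} shows that no $\mathbb F$-progressive process has these properties.
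\end{proof}

\section{Effort and rent under convexity conditions}\label{sec5}

Write $Q=\psi(a)\in[Q_0,\bar Q]=[\psi(0),\psi(\bar a)]$, and put $\tilde h=h\circ\psi^{-1}$ and $\tilde\varphi=\varphi\circ\psi^{-1}$.

\begin{assumption}\label{hyp2}
We have $h'(0)>0$, and on $[Q_0,\bar Q]$ the function $\tilde h$ is convex and $\tilde\varphi$ is concave.
\end{assumption}

The first two conditions are assumed in \cite{HHMP}. The third is used implicitly in the proof of their Proposition 3.2, and it fails in the example of Section \ref{sec4}.

\begin{proposition}\label{lip}
Under Assumptions \ref{hyp} and \ref{hyp2}, for every $\theta>0$ the maximizer is unique and $\zeta(a^*)$ is locally Lipschitz on $\cO$. Hence Theorem \ref{main} holds with $E=\emptyset$.
\end{proposition}

\begin{proof}
The one-sided derivatives satisfy $\ln\tilde h'-\ln\tilde\varphi'=\frac12\ln(2Q)$. Both $\ln\tilde h'$ and $-\ln\tilde\varphi'$ are non-decreasing, so both are Lipschitz. It follows that, for some $c_1>0$ and all $Q<Q'$,
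\begin{equation}\label{strong}
\big(\tilde h'(Q')-\tilde h'(Q)\big)+\big(\tilde\varphi'(Q)-\tilde\varphi'(Q')\big)\ge c_1(Q'-Q).
\end{equation}
Let $B(\lambda,Q)$ be the value of $F$ at $a=\psi^{-1}(Q)$ and $u=\max(\tilde h(Q),\hat u(\lambda))$. Then
\begin{equation}\label{BQ}
\partial_QB=\tilde\varphi'(Q)-\tilde h'(Q)\max\big(\lambda,\,c'(\tilde h(Q))\big).
\end{equation}
By (\ref{strong}), $B(\lambda,\cdot)$ is strongly concave on each $[Q_0+\varepsilon,\bar Q]$, uniformly in $\lambda$. Maximizers at $\lambda$ correspond to maximum points of $B(\lambda,Q)-m(\lambda)Q$, and locally they stay away from $Q_0$. The $Q$-derivative of this function is locally Lipschitz in $\lambda$, uniformly in $Q$. So the maximum point $Q^*(\lambda)$ is unique and locally Lipschitz.
\end{proof}

\begin{theorem}\label{shape}
Suppose Assumptions \ref{hyp} and \ref{hyp2}, that $c'$ is convex, and that $U'(\bar r-k)\le\zeta(0)$. Let $\theta_c=M(0,0)/c''(0+)\in(0,\infty]$. If $\delta\sigma^2\ge\theta_c$, then $\cO$ is empty. If $\delta\sigma^2<\theta_c$, then:
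\begin{itemize}
\item[(i)] $\cO$ is an interval $(0,x^*)$, and $v$ has a positive maximum at a point $x_0\in\cO$;
\item[(ii)] $a^*$ is single-peaked on $\cO$, meaning that it is quasi-concave;
\item[(iii)] on $(0,x_0]$, $a^*$ is strictly increasing and $r^*=k+c(h(a^*))$. In particular the optimal rent is not an affine function of the optimal effort.
\end{itemize}
\end{theorem}

A threshold of the same type appears in \cite[Proposition 3.1]{PT}.

\begin{proof}
The function $\hat u$ is concave on $\R_+$, with slope $1/c''(0+)$ at $0$. Since $\partial_\lambda(B-\ug)=-\min(\tilde h,\hat u)$, the continuous function $M(\lambda,\ug(\lambda))$ is non-increasing. So $\ug$ satisfies condition (b) exactly when $\theta\ge\theta_c$. Assume from now on that $\theta<\theta_c$, so that $f=g-\ug$ is not identically zero.

(i) The maximizer is unique, so the envelope theorem gives on $O_\theta$
\begin{equation}\label{mprime}
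m'=-\min\big(g',\ f'+\tilde h(Q^*)\big)/Q^* .
\end{equation}
Where $f'>0$, $g''=\theta/m$ is therefore strictly increasing. Hence $f'$ is strictly convex on each component of $\{f'>0\}\cap(0,\infty)$. Such a component is bounded, and $f'$ cannot vanish at both of its ends. So there is $\lambda_*\ge0$ such that $f'$ is positive and strictly decreasing on $(0,\lambda_*)$, and $f'\le0$ on $[\lambda_*,\infty)$.

On $\R_-$, $f'=g'\ge0$. Thus $\lambda_*=0$ would force $f=0$, and so $\lambda_*>0$. It follows that $O_\theta$ is an interval containing $0$, and that $g'$ tends to $0$ at its left end. This gives (i), with $x_0=g'(0)/\delta$ and $v(x_0)=g(0)/\delta$.

(ii) Suppose that $Q^*$ is successively above, below and above a level $Q\in(Q_0,\bar Q)$. The function $P(\lambda)=\partial_QB(\lambda,Q)-m(\lambda)$ has the sign of $Q^*(\lambda)-Q$. So it has zeros $\lambda_1<\lambda_2$ at which its right derivatives satisfy $P'_+(\lambda_1)\le0\le P'_+(\lambda_2)$. At any zero of $P$, (\ref{BQ}) and (\ref{mprime}) give
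$$QP'_+(\lambda)=\begin{cases}g'(\lambda)>0&\text{if }\lambda<c'(\tilde h(Q)),\\ f'(\lambda)-\kappa&\text{otherwise,}\end{cases}$$
where $\kappa=Q\tilde h'(Q)-\tilde h(Q)\ge Q_0\tilde h'(Q)>0$. Hence $0<\lambda_1<\lambda_2$ and $f'(\lambda_1)\le\kappa\le f'(\lambda_2)$. This contradicts the shape of $f'$ found in (i).

(iii) For $\lambda\le0$ we have $u^*=h(a^*)$, and $\partial_QB$ does not depend on $\lambda$. The condition on $\bar r$ gives $c'(\bar u)\ge1/\zeta(0)$, so $\partial_QB(\lambda,\bar Q)<0$. Thus $Q^*$ is interior and $\partial_QB(\lambda,Q^*)=m(\lambda)$. By (\ref{mprime}), $m$ is strictly decreasing there, so $Q^*$ is strictly increasing. Finally, $c\circ h$ is strictly convex.
\end{proof}

\begin{example}
The simulations of \cite{HHMP} use $U(x)=\sqrt x$, $\varphi(a)=a+\ln(1+a)$ and $h(a)=\frac23(a+4)\sqrt{1+a}-\frac83$. Here $\psi(a)=(1+a)/2$ is affine, so an optimal contract exists for all $\delta$ and $\sigma$. If $\bar r-k\ge\frac14$, Theorem \ref{shape} applies, and the choice $a=0.2$ gives $\theta_c>0.18$. This covers the values $\delta\sigma^2\le0.1$ used there. The non-linearity of the rent that they observe is thus proved. The effort, however, increases for small $x$, whereas their computation, with different boundary values, shows it decreasing.
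\end{example}

\subsection*{Conclusion}

In the model of \cite{HHMP}, under Assumption \ref{hyp}, an optimal contract written on the social welfare exists outside an $\mathcal H^{1/2}$-null set of volatilities. No smaller exponent works in this class. In the example that shows this, $U$ and $h$ have locally Lipschitz derivatives on $(0,\infty)$ but are not both smooth. We do not know whether the bound improves for $C^\infty$ data.

\appendix

\section{Appendix: crossings of a difference of convex functions}

\begin{lemma}\label{crossing}
Let $I$ and $T$ be compact intervals, and let $(g_\theta)_{\theta\in T}\subset C^2(I)$ satisfy (\ref{speed}). Let $\gamma$ be a difference of two Lipschitz convex functions, and put $\kappa=|\gamma''|+K\,d\lambda$. Denote by $N(\theta)$ the total variation of $\un_{\{g_\theta>\gamma\}}$ on $I\cap\mathbb Q$. If $\mu$ is a probability on $T$ with $\mu(J)\le K_\mu|J|^{1/2}$ for all intervals $J$, then
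$$\int N\,d\mu\le1+2K_\mu\big(|I|\,\kappa(I)/c_0\big)^{1/2}.$$
\end{lemma}

\begin{proof}
By monotone convergence it suffices to treat a finite grid. The sets $S(\lambda)=\{\theta:g_\theta(\lambda)>\gamma(\lambda)\}$ are initial segments of $T$, hence nested. So the mean number of changes of the indicator equals the variation of $\mu(S(\lambda))$ along the grid. Keep only its turning points and endpoints $\lambda_0<\dots<\lambda_r$, so that successive increments are non-zero and alternate in sign. The first increment is at most $1$ in absolute value.

For $0<j<r$, let $I_j=(\lambda_{j-1},\lambda_{j+1})$, and let $\Delta_j$ be the symmetric difference of $S(\lambda_j)$ and $S(\lambda_{j+1})$, which is an interval. Suppose that $\lambda_j$ is a local maximum. Take $\theta'$ in $S(\lambda_j)\setminus(S(\lambda_{j-1})\cup S(\lambda_{j+1}))$, a non-empty final segment of $\Delta_j$. The function $g_{\theta'}-\gamma$ is positive at $\lambda_j$ and non-positive at $\lambda_{j\pm1}$. Its derivative therefore takes both signs on $I_j$, and so is bounded there by $\kappa(I_j)$. For $\theta<\theta'$ in $\Delta_j$ we get
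$$0\ge(g_\theta-\gamma)(\lambda_{j+1})\ge c_0(\theta'-\theta)-|I_j|\,\kappa(I_j).$$
Thus $|\Delta_j|\le|I_j|\kappa(I_j)/c_0$. The case of a local minimum is symmetric. Each point lies in at most two of the $I_j$, so the Cauchy--Schwarz inequality bounds $\sum_j\mu(\Delta_j)$ as claimed.
\end{proof}

\section{Appendix: a criterion for the absence of strong solutions}

\begin{lemma}\label{noise}
Let $s_1,s_2$ be positive Lipschitz functions on a compact interval $I$, with $\max s_1<\min s_2$, and let $G_1,G_2\subset I$ be Borel sets. Let $\nu$ be a non-atomic probability on the interior of $I$. Let $\ell_n,\nu_n>0$ satisfy $\ell_{n+1}/\ell_n\to\frac12$ and $\sum n\nu_n<\infty$. Suppose that, for each $n$, $\nu$ is carried by disjoint closed intervals of length $24(n+1)\ell_n$ and mass $\nu_n$, whose midpoints $\xi$ satisfy
$$\xi-\ell_n[1,9]\subset G_1,\qquad \xi+\ell_n[1,9]\subset G_2 .$$
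Let $y_0$ be interior to $I$. Then there is no $\mathbb F$-progressive process $\varsigma$ such that $Y=y_0+\int\varsigma\,dW$ satisfies, a.e.\ before its hitting time $\tau$ of $\partial I$,
$$\varsigma_t\in\{s_1(Y_t),s_2(Y_t)\},\qquad \varsigma_t=s_i(Y_t)\ \text{ when }Y_t\in G_i .$$
\end{lemma}

\begin{proof}
Suppose that there is one. Then $\E\tau<\infty$. Let $L^y$ be the local times of $Y$, and put $L=\int L^y\,\nu(dy)$. By Tanaka's formula, $0<\E L_\tau<\infty$.

(i) {\it A correlated copy.} Let $W'$ be an independent Brownian motion, and let $\tilde W=\rho W+\sqrt{1-\rho^2}\,W'$ with $0<\rho<1$. Let $(\tilde Y,\tilde\varsigma,\tilde\tau)$ be the same functionals of $\tilde W$ as $(Y,\varsigma,\tau)$ are of $W$. Put $D=Y-\tilde Y$ and $T=\tau\wedge\tilde\tau$. The process $\tilde W$ has the law of $W$ and tends to $W$ as $\rho\to1$. So Lusin's theorem gives $\tilde\tau\to\tau$ and $\sup_{t\le T}|D_t|\to0$ in probability. Consequently
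\begin{equation}\label{limits}
\varepsilon_\rho:=\E|D_T|\to0,\qquad \E L_T\to\E L_\tau>0 .
\end{equation}
We shall prove instead that $\E L_T\to0$.

Before $T$ we have $d\langle D\rangle=\Sigma\,dt$, with $\Sigma=(\varsigma-\tilde\varsigma)^2+2(1-\rho)\varsigma\tilde\varsigma$. If $\varsigma$ and $\tilde\varsigma$ use the same index $i$, then $|\varsigma-\tilde\varsigma|\le K|D|$. Otherwise $|\varsigma-\tilde\varsigma|$ is bounded below. Hence
\begin{equation}\label{cross}
|d\langle Y,D\rangle|=|\varsigma(\varsigma-\rho\tilde\varsigma)|\,dt\le K(\Sigma+|D|)\,dt .
\end{equation}
By Tanaka's formula, every local time of $D$ at time $T$ has mean at most $\varepsilon_\rho$. So for every interval $S$,
\begin{equation}\label{occ}
\E\int_0^T\un_{\{D\in S\}}\Sigma\,dt\le|S|\,\varepsilon_\rho .
\end{equation}

(ii) {\it A test function.} Fix $n$ and $b\in[\ell_n,2\ell_n]$. Consider the bounded continuous function on $\R$ that vanishes at the points $\xi+b$ and has second derivative $\nu$ away from them. Each complementary interval has $\nu$-mass at most $2\nu_n$, so the derivative is bounded by $2\nu_n$. The modulus of the function is maximal at a point of the support of $\nu$, which lies within $24(n+1)\ell_n$ of a zero. Averaging over $b$ gives a $C^1$ function $p$ with
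$$|p|\le Kn\ell_n\nu_n,\qquad |p'|\le2\nu_n,\qquad p''=\nu-q(y)\,dy,\qquad|q|\le4\nu_n/\ell_n ,$$
where $q$ vanishes outside the intervals $\xi+\ell_n[1,2]$.

Let $\phi$ be a smooth function with values in $[0,1]$, supported in an interval $S\subset[-10,10]$. Apply the It\^o--Tanaka formula and the product rule to $p(Y)\phi(D/\ell_n)$, and use (\ref{cross}). This gives
\begin{align}\label{key}
\E\int_0^T\phi(D/\ell_n)\,dL\le Kn\nu_n\Big[&\ell_n\phi(0)+\ell_n\E\phi(D_T/\ell_n)\\
&+\E\int_0^T\un_{\{D\in\ell_nS\}}\Big(1+\frac{\Sigma+\un_{\{q(Y)\ne0\}}}{\ell_n}\Big)dt\Big],\nonumber
\end{align}
where $K$ may depend on $\phi$, but not on $n$ or $\rho$.

(iii) {\it The diagonal.} Take $\phi(0)=1$ and fix $\rho$. Then $\Sigma$ is bounded below. By (\ref{occ}), the bracket in (\ref{key}) is bounded uniformly in $n$. Letting $n\to\infty$ shows that $dL$ does not charge $\{D=0\}$ before $T$.

(iv) {\it Off the diagonal.} Take $S=[3,10]$ and $\phi=1$ on $[4,9]$. If $q(Y)\ne0$ and $D\in\ell_nS$, then $Y\in G_2$ and $\tilde Y\in G_1$. In that case $\Sigma\ge(\min s_2-\max s_1)^2$. So (\ref{key}) and (\ref{occ}) give
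$$\E\int_0^T\un_{\{4\ell_n\le D\le9\ell_n\}}\,dL\le Kn\nu_n\Big[\varepsilon_\rho+\E\int_0^T\un_{\{D\ge3\ell_n\}}\,dt\Big].$$
The bracket is uniformly bounded, and for each $n$ it tends to $0$ as $\rho\to1$. Since $\sum n\nu_n<\infty$, the sum over $n$ tends to $0$.

Because $\ell_{n+1}/\ell_n\to\frac12>\frac49$, the intervals $[4\ell_n,9\ell_n]$ cover some $(0,d_0]$. The contribution of $\{D>d_0\}$ is at most $\E[L_\tau;\sup_{t\le T}|D_t|>d_0]$, which also tends to $0$. Negative values of $D$ are treated in the same way, with the points $\xi-b$. Together with (iii), this gives $\E L_T\to0$ and contradicts (\ref{limits}).
\end{proof}

\end{document}
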